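\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Tloc}{\mathcal{T}_{\rm loc}}
\newcommand{\Tglob}{\mathcal{T}_{\rm glob}}

\begin{document}

\title{The Price of Locality in Online Leader Selection\\ over Time-Varying Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines what convergence guarantee is possible for the online leader selection of Franchi and Robuffo Giordano when the communication graph changes. We consider $N$ first-order agents with exact velocity estimates, fixed gains and selection period, and graphs that are always connected and have degree at most $\Delta$. Performance is the worst-case time needed to halve the formation error, for large $N$. A constant leader needs time $O(N^2\log N)$. We prove that the decentralized rule, which picks the best neighbor of the current leader, needs time $\exp(\Theta(\sqrt{N\Delta}))$ once $\Delta$ exceeds a constant ($\Delta\ge5$ suffices for formation gain $k_p\ge1$). Up to a constant in the exponent, no sequence of leaders is slower. The same cost minimized over all agents gives time $O(N^2\log N)$ when $k_p\Delta/\sqrt N$ stays below an explicit constant, and $\exp(\Theta(\sqrt{N\Delta}))$ when it stays above a second one. Both constants tend to $1$ for short selection periods. Hence, at bounded degree, locality can cost a factor $\exp(\Theta(\sqrt N))$. Removing one term from the cost restores a polynomial guarantee.
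\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{herd}, a convoy or a team of robots can follow a signal that only one of its members perceives. In leader-follower control that member moves as instructed, while the others keep the formation by reacting to their neighbors. Franchi and Robuffo Giordano~\cite{FRG} proposed to hand this role over during the motion. Their algorithm periodically evaluates a tracking cost for the neighbors of the current leader and appoints the best one. The graph may vary as long as it remains connected. The approach was extended to second-order agents in~\cite{FRGM}.

The analysis in~\cite{FRG} gives an exponential decay estimate between two consecutive selections. In simulations with ten agents and switching topologies, the decentralized rule does almost as well as a globally informed one, and both beat a constant leader. It is natural to try to turn these findings into a guarantee for the whole motion. We show that no guarantee polynomial in the number of agents exists, and we find the order of the exponent in the best one.

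Other work on leader selection has addressed noise rejection~\cite{PB}, convergence error on static and dynamic networks~\cite{CABP}, and Markov switching graphs~\cite{CSL}. There the leaders are tied to an external reference value. In~\cite{FRG}, a new leader receives the reference velocity but keeps its own position error, which the others then copy. This feature is the source of our results.

The closest results concern the convergence time of consensus. General proofs for time-varying graphs give bounds that are at least exponential in $N$ (see the discussion in~\cite{OT}). Polynomial bounds are known for doubly stochastic weights~\cite{NOOT} and, more generally, for a common Perron vector with polynomially bounded entry ratios~\cite{OT,CB}. With a constant leader, switching undirected graphs share a quadratic Lyapunov function~\cite{HHG}. Exponentially slow examples were given by Avin, Kouck\'y and Lotker~\cite{AKL} for random walks, and by Cao, Spielman and Morse for equal-neighbor averaging (see~\cite[Prop.~12]{OT}). They repeatedly relabel one graph, an idea that we borrow. Those examples use degrees of order $N$, and nearly all their edges have asymmetric weights. In our setting all edges are symmetric except those at one agent, the degree may be bounded, and that agent is chosen by a feedback rule designed to speed up convergence.

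We make three contributions. All concern the worst-case time to halve the formation error with exact velocity estimates, on connected graphs of degree at most $\Delta$, for fixed gains and period. \emph{i)}~Every leader sequence halves the error in time $O(N^{5/2}e^{\sqrt{N\Delta}})$. \emph{ii)}~When $\Delta$ exceeds a constant depending on the formation gain, the decentralized rule of~\cite{FRG} attains this exponent up to a constant factor, on a periodic sequence of isomorphic trees. \emph{iii)}~The globally informed rule has a transition at degree of order $\sqrt N$: it needs time $O(N^2\log N)$ below the transition and $\exp(\Theta(\sqrt{N\Delta}))$ above it. To our knowledge, neither the law $\exp(\Theta(\sqrt{N\Delta}))$ nor a separation between the two rules was known.

Section~\ref{sec:model} recalls the model and collects preliminary facts. Section~\ref{sec:upper} treats arbitrary leader sequences, Section~\ref{sec:local} the decentralized rule, and Section~\ref{sec:global} the globally informed rule. Section~\ref{sec:num} evaluates the bounds for the parameters of~\cite{FRG}, and Section~\ref{sec:concl} concludes.

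\section{Modeling Of Leader Selection Over A Time-Varying Graph}\label{sec:model}

Consider $N\ge3$ agents with positions $p_i\in\mathbb R^d$ and desired positions $d_i$, the latter defined up to a common translation. Let $T>0$ be the selection period and $t_k=kT$. On $[t_k,t_{k+1})$ the agents communicate over an undirected, unweighted, connected graph $\mathcal G_k$ of maximum degree at most $\Delta$, where $2\le\Delta\le N-1$. The leader on this interval is $l_k$. We omit $k$ when it is clear, and write $\mathcal N_i$ for the neighbors of $i$.

In~\cite{FRG} the leader moves with a reference velocity $u_r$. Each follower adds a formation term, with gain $k_p>0$, to its estimate of $u_r$. The estimates follow a consensus law with gain $k_u>0$, and the estimate of the leader is set to $u_r$. If $u_r$ is constant and the estimates are initially exact, they remain exact under all changes of graph and leader. We assume this throughout. Setting $x_i=p_i-d_i-tu_r$, the dynamics are
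\begin{equation}\label{eq:dyn}
\dot x_l=0,\qquad \dot x_i=-z_i\ \ (i\ne l),\qquad z_i=\sum_{j\in\mathcal N_i}(x_i-x_j).
\end{equation}
Here and below, dots are derivatives with respect to the scaled time $s=k_pt$. In this time a period has length $h=k_pT$.

The transition matrices of~\eqref{eq:dyn} are stochastic. Thus the formation error $\diam x=\max_{i,j}\|x_i-x_j\|$ never increases. Let $\bar x$ be the average of the $x_i$, and define
\begin{gather*}
V=\sum_i\|x_i-\bar x\|^2,\qquad U_l=\sum_i\|x_i-x_l\|^2,\\
J_l=U_l+k_p^2\sum_{i\ne l}\|z_i\|^2 .
\end{gather*}
These quantities satisfy
\begin{gather}
\tfrac12(\diam x)^2\le V\le U_l\le N(\diam x)^2,\label{eq:norms}\\
U_l=V+N\|x_l-\bar x\|^2,\label{eq:UV}\\
J_i-J_l=U_i-U_l+k_p^2(\|z_l\|^2-\|z_i\|^2).\label{eq:Jdiff}
\end{gather}
The error metric of~\cite[Prop.~2]{FRG} equals $J_l/k_n$, where $k_n>0$ is a design weight. The two terms of $J_l$ are the squared position and velocity errors.

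Let $M_l$ be the graph Laplacian with row and column $l$ removed, and let $\lambda_{2,l}$ be its smallest eigenvalue. As in~\cite{FRG}, we require
\begin{equation}\label{eq:kn}
\lambda_{2,l}^2(4k_nk_pk_u-k_u^2)>1
\end{equation}
for all graphs and agents under consideration. Otherwise $k_n$ is arbitrary. Put $k_1=k_p+k_nk_u$, $k_2=k_u^2+(k_p-k_nk_u)^2$ and
\[
\mu_l=\frac{k_1\lambda_{2,l}-\sqrt{1+k_2\lambda_{2,l}^2}}{2k_n}.
\]
The selection rule of~\cite{FRG} is
\begin{equation}\label{eq:rule}
l_k\in\arg\min_{l\in\mathcal L_k}J_l\,e^{-2\mu_lT}.
\end{equation}
We let the cost be evaluated exactly, from $x(t_k)$ and the graph $\mathcal G_k$ of the coming interval. The \emph{local rule} (Algorithm~1 of~\cite{FRG}) takes $\mathcal L_k=\{l_{k-1}\}\cup\mathcal N_{l_{k-1}}$. The \emph{global rule} takes $\mathcal L_k=\{1,\dots,N\}$.

The \emph{halving time} of a run is the first $t$ with $\diam x(t)\le\frac12\diam x(0)$. We write $\Tloc(N,\Delta)$ and $\Tglob(N,\Delta)$ for its supremum under the two rules, taken over graph sequences, initial states, initial leaders $l_{-1}$, and choices among ties. In asymptotic statements $k_p,k_u,T$ are fixed and $N\to\infty$. The implied constants do not depend on $\Delta$ or $k_n$.

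\begin{remark}
Our slow examples are trajectories of the complete system of~\cite{FRG}, so they also limit any guarantee that allows inexact estimates. They are scalar, and embed in $\mathbb R^d$ along one axis. Our upper bounds are stated for exact estimates only.
\end{remark}

\begin{property}\label{pr:basic}
For a connected graph, under~\eqref{eq:kn}:
\begin{enumerate}
\item $N^{-2}\le\lambda_{2,l}\le|\mathcal N_l|/(N-1)\le1$;
\item $\mu_l$ is a strictly increasing function of $\lambda_{2,l}$, and $0<\mu_l\le\lambda_{2,l}\min\{k_u,k_p/k_n\}$;
\item if $i$ is a leaf attached to $l$, then $\mu_l>\mu_i$.
\end{enumerate}
\end{property}

\begin{proof}
Extend $\xi\in\mathbb R^{N-1}$ by $\xi_l=0$. Then $\xi^TM_l\xi$ is the sum of $(\xi_i-\xi_j)^2$ over the edges. Cauchy--Schwarz along a path from $i$ to $l$ gives $\xi_i^2\le N\xi^TM_l\xi$. Summing over $i$ gives the lower bound in item~1, and $\xi=\one$ gives the upper bound.

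We have $k_1^2-k_2=4k_nk_pk_u-k_u^2$, so~\eqref{eq:kn} gives $\mu_l>0$ and $k_1>\sqrt{k_2}$. The derivative of $\mu_l$ in $\lambda_{2,l}$ exceeds $(k_1-\sqrt{k_2})/(2k_n)>0$. The upper bound in item~2 follows from $\sqrt{k_2}\ge|k_p-k_nk_u|$.

For item~3, deleting a leaf keeps the graph connected, so $M_i$ is irreducible. By Perron--Frobenius, its smallest eigenvalue is simple and has a positive eigenvector. Deleting row and column $l$ from $M_i$ therefore gives a matrix $M'$ whose eigenvalues all exceed $\lambda_{2,i}$. Now $M_l$ is the direct sum of $M'$ and the scalar $1$, and $\lambda_{2,i}\le1/(N-1)<1$. Hence $\lambda_{2,l}>\lambda_{2,i}$, and item~2 applies.
\end{proof}

We close this section with a standard observation: convergence is fast if only one of the two ingredients changes. Quadratic forms of $\mathbb R^d$-valued vectors are summed over the $d$ coordinates.

\begin{proposition}\label{prop:fixed}
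If the leader is constant, or if the graph is constant, the halving time is $O(N^2\log N)$.
\end{proposition}

\begin{proof}
The vector $\xi=(x_i-x_l)_{i\ne l}$ obeys $\dot\xi=-M_l\xi$. Hence $U_l=\|\xi\|^2$ and $E=\xi^TM_l\xi$ both decay at rate at least $2/N^2$ within each period. The first does not depend on the graph. The second is the sum of $\|x_i-x_j\|^2$ over the edges, and does not depend on the leader. Both lie between $(\diam x)^2/N$ and $N^2(\diam x)^2$.
\end{proof}

\section{Effects Of Changing Both The Leader And The Graph}\label{sec:upper}

When both ingredients change, $U_l$ and $E$ can jump upwards. We use a logarithmic potential instead, in the spirit of Nash's treatment of parabolic equations~\cite{Nash}. Its advantage is that an edge at the leader can decrease it at rate at most one, however extreme the states are.

\begin{proposition}\label{prop:upper}
For every sequence of connected graphs of degree at most $\Delta$, every leader sequence and every $T>0$, the halving time of~\eqref{eq:dyn} is at most
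\[
8k_p^{-1}N^{5/2}e^{\sqrt{N\Delta}}.
\]
\end{proposition}

\begin{proof}
For given graphs and leaders, the projection of $x$ on any direction obeys~\eqref{eq:dyn}. It is thus enough to treat scalar states. Put $H=\sqrt{N\Delta}$ and $\epsilon=e^{-H}/4$. After an affine change of variables, the initial minimum is $\epsilon$ and the initial maximum is $1-\epsilon$. The potential
\[
\Psi=\sum_i\ln\big(x_i(1-x_i)\big)
\]
then stays in an interval of length at most $N(H+\ln2)\le2NH$.

Write $\dot\Psi$ as a sum over edges. An edge between followers $i$ and $j$, with $a=\ln(x_i/x_j)$, contributes
\[
\frac{(x_i-x_j)^2}{x_ix_j}+\frac{(x_i-x_j)^2}{(1-x_i)(1-x_j)}\ge2\cosh a-2\ge a^2.
\]
An edge between the leader and $j$, with $a=\ln(x_l/x_j)$, contributes
\[
\frac{x_l}{x_j}+\frac{1-x_l}{1-x_j}-2\ge(\max\{a,0\})^2-1.
\]
Indeed, for $a\le0$ the second ratio is at least $1$, and for $a>0$ the first is $e^a\ge1+a^2$.

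Suppose that at some instant
\begin{equation}\label{eq:wide}
\min_ix_i\le2\epsilon\quad\text{and}\quad\max_ix_i\ge1-2\epsilon.
\end{equation}
By the symmetry $x\mapsto\one-x$ we may assume $x_l\ge1/2$. Take a simple path from $l$ to an agent with minimum state. The values $a$ along its edges sum to at least $\ln(1/(4\epsilon))=H$. Cauchy--Schwarz, applied to their positive parts, gives
\[
\dot\Psi\ge\frac{H^2}{N-1}-\Delta>\frac{\Delta}{N}.
\]
Therefore~\eqref{eq:wide} fails within scaled time $s_0=2N^2H/\Delta\le2N^{5/2}$. By then the diameter has fallen from $1-2\epsilon$ to at most $1-3\epsilon\le(1-\epsilon)(1-2\epsilon)$. We now renormalize and repeat. The diameter is halved after $\lceil\epsilon^{-1}\ln2\rceil\le\epsilon^{-1}$ repetitions.
\end{proof}

\section{Worst Case Of The Decentralized Selection}\label{sec:local}

We now show that the local rule can be led to the exponent of Proposition~\ref{prop:upper}. The agents form a long chain, with states near $0$ at one end and near $1$ at the other. A few agents leave the middle of the chain, follow a leader at one end until they have almost its state, and rejoin the chain at that end. The leadership then passes to the other end. This circulation moves both halves of the chain towards the middle, against the diffusion that would equalize them. The main task is to make~\eqref{eq:rule} choose the required leaders.

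Let $r$ be the smallest integer $r\ge2$ with
\begin{equation}\label{eq:r}
k_p^2(r^2-1)>r.
\end{equation}
In particular $r=2$ if $k_p\ge1$. Assume $\Delta\ge r+3$ and $N$ large, and put
\begin{gather*}
m=\min\{\Delta-r-2,\lfloor N/6\rfloor\},\qquad n=N-m-r-4,\\
b=\Big\lfloor\frac{n-m}2\Big\rfloor,\qquad H_m=\frac12\Big(1-\frac{2m}N\Big)\sqrt{mN}.
\end{gather*}

\emph{The tree.} We call its $N$ vertices \emph{places}, to distinguish them from the agents that occupy them. The tree consists of:
\begin{itemize}
\item a path $0,1,\dots,n$, whose end $0$ is the \emph{hub};
\item leaves $0'$, $c_1,\dots,c_r$ and $f_1,\dots,f_m$, attached to the hub;
\item two leaves $g,g'$, attached to $n$.
\end{itemize}
Its maximum degree is $m+r+2\le\Delta$.

\emph{The graph sequence.} Let $\gamma=\sqrt{m/N}$ and $\omega=2\cosh\gamma-2$. Let $\tau$ be the largest multiple of $h$ with $\omega\tau\le\gamma m/2$. Since $\gamma^2\le\omega\le\gamma^2(1+\gamma^2)$, we have
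\begin{equation}\label{eq:par}
H_m-h\le\tau\le N,\qquad \gamma b=H_m-O(1).
\end{equation}
Scaled time is divided into \emph{phases} of length $\tau$. At each selection time inside a phase, the agents at $0$ and $0'$ exchange places. At the end of a phase the agents are reassigned as follows, while those at $c_3,\dots,c_r$ stay.
\begin{center}
\begin{tabular}{l|l}
old place & new place\\ \hline
$0,\ 0'$ & $c_1,\ c_2$\\
$c_1,\ c_2$ & $g,\ g'$\\
$g,\ g'$ & $0,\ 0'$\\
$n+1-i$ & $i\quad(1\le i\le b)$\\
$n-m+1-i$ & $i\quad(b<i\le n-m)$\\
$f_1,\dots,f_m$ & $n-m+1,\dots,n$\\
$n-b-m+1,\dots,n-b$ & $f_1,\dots,f_m$
\end{tabular}
\end{center}
This sequence of graphs is periodic and does not depend on the state.

We first study the motion in which the agent at the hub is always the leader, and afterwards verify that the local rule produces it. States are indexed by places. If $x_0=x_{0'}$ at the start of a phase, this equality persists and the exchanges have no effect on the state.

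Define an affine map $F$ as follows: run~\eqref{eq:dyn} with leader $0$ for time $\tau$, reassign the places, and apply $x\mapsto\one-x$. This reflection commutes with the dynamics and preserves all costs. So, as long as $x_0=x_{0'}$ at the start of each phase, the state after $\nu$ phases is $F^\nu x$ up to reflection. For $0\le j\le n$ put
\[
\alpha_j=e^{\gamma(j-b)},\qquad\beta_j=e^{\gamma(n+1-b-m/2-j)}.
\]
Note that $\alpha_j\ge1$ for $j\ge b$, that $\beta_j\ge1$ for $j\le b$, and that
\begin{equation}\label{eq:shift}
e^{\gamma m/2}\beta_{n+1-i}=\alpha_i,\qquad e^{\gamma m/2}\alpha_{n-m+1-i}=\beta_i.
\end{equation}
For $\delta\ge0$, let $K_\delta$ be the convex set of $x\in[0,1]^N$ such that
\begin{gather*}
x_0=x_{0'}\le\delta,\qquad x_g=x_{g'}\ge1-\delta,\\
x_{c_1}=x_{c_2},\qquad x_{c_i}\ge1-\delta\quad(1\le i\le r),\\
x_j\le\delta+\alpha_j,\qquad1-x_j\le\delta+\beta_j\quad(1\le j\le n).
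\end{gather*}

\begin{lemma}\label{lem:phase}
Let $\epsilon=e^{-\tau}+(\tau+1)\alpha_2$. Then $F(K_\delta)\subseteq K_{\delta+\epsilon}$. Moreover, during a phase that starts in $K_\delta$,
\begin{equation}\label{eq:x1}
|x_1(s)-x_0|\le\delta+\alpha_1e^{\gamma m/2}.
\end{equation}
\end{lemma}

\begin{proof}
We claim that, for $0\le s\le\tau$ and $0\le j\le n$,
\begin{align}
x_j(s)&\le\delta+\alpha_je^{\omega s},\label{eq:A}\\
1-x_j(s)&\le\delta+\beta_je^{\omega s}+\alpha_2s,\label{eq:B}
\end{align}
and that the bounds for $j=n$ also hold at $g$ and $g'$.

Let $\phi$ be either right-hand side, extended by $\phi_g=\phi_{g'}=\phi_n$. The bounds hold at $s=0$, and they hold at the hub for all $s$. Here we use $\alpha_n\ge1$ and $\beta_0\ge1$. By the comparison principle, it remains to check that $\dot\phi_i\ge\sum_{j\in\mathcal N_i}(\phi_j-\phi_i)$ at the places $1,\dots,n,g,g'$. For $1\le i<n$ this follows from the definition of $\omega$. At $g$ and $g'$ the sum is zero. At $n$ the sum is negative for~\eqref{eq:A}, and for~\eqref{eq:B} it is at most $\beta_{n-1}e^{\gamma m/2}=\alpha_2$. The claim follows, and~\eqref{eq:A} implies~\eqref{eq:x1}.

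Every leaf of the hub approaches $x_0$ at rate one. So at time $\tau$ the hub and its leaves have states at most $\delta+e^{-\tau}$. The three equalities in the definition of $K_\delta$ persist during the phase, and the reassignment permutes the three pairs.

Let $x'=Fx$. The new places $c_1,\dots,c_r$, $g,g'$ and $n-m+1,\dots,n$ are filled from the hub and its leaves, so $1-x'\le\delta+e^{-\tau}$ there. For the other places,~\eqref{eq:shift}, \eqref{eq:A} and~\eqref{eq:B} give
\begin{align*}
x'_0&\le\delta+\alpha_1+\alpha_2\tau,\\
x'_i&\le\delta+\alpha_i+\alpha_2\tau&&(1\le i\le b),\\
1-x'_i&\le\delta+\beta_i&&(b<i\le n-m).
\end{align*}
The remaining inequalities hold because their right-hand sides are at least one.
\end{proof}

\begin{proposition}\label{prop:local}
Let $r+3\le\Delta\le N-1$. For all large $N$,
\[
\Tloc(N,\Delta)=\Omega\big(N^{-2}e^{H_m}\big).
\]
The bound is attained on the periodic sequence of trees above, by a run in which~\eqref{eq:rule} has a unique minimizer at every selection up to that time.
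\end{proposition}

\begin{proof}
\emph{Initial state.} By~\eqref{eq:UV}, the costs are sensitive to the sum $S(x)=\sum_ix_i$. We control this sum by averaging along an orbit. Let $x^\circ$ be $0$ at the places $0',0,1,\dots,b-1$ and $1$ elsewhere, so that $x^\circ\in K_0$. Start from
\[
x^{(0)}=N^{-2}\sum_{i=0}^{N^2-1}F^ix^\circ,
\]
with the initial leader $l_{-1}$ at place $c_1$, and let $x^{(\nu)}=F^\nu x^{(0)}$. Since $F$ is affine, Lemma~\ref{lem:phase} gives $x^{(\nu)}\in K_{(\nu+N^2)\epsilon}$. Also $x^{(\nu+1)}-x^{(\nu)}=N^{-2}(F^{\nu+N^2}x^\circ-F^\nu x^\circ)$, whence
\begin{equation}\label{eq:S}
|S(x^{(\nu+1)})-S(x^{(\nu)})|\le1/N.
\end{equation}
By~\eqref{eq:par}, $\epsilon=O(\tau e^{-H_m})$, and $H_m\ge\sqrt N/3$. For large $N$ and $\nu\le\nu_*=\lfloor1/(N^2\epsilon)\rfloor$, we therefore have $x^{(\nu)}\in K_\delta$ with $\delta=2N^{-2}$.

We show by induction that the local rule selects the hub during all these phases. At every selection time the outgoing leader occupies a leaf of the hub. That leaf and the hub are the only candidates. By item~3 of Property~\ref{pr:basic}, the hub is strictly preferred whenever its value of $J$ is no larger.

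\emph{Selections inside a phase.} The outgoing leader is at $0'$. Since $x_{0'}=x_0$, we have $U_{0'}=U_0$ and $z_{0'}=0$. Thus $J_0\le J_{0'}$ by~\eqref{eq:Jdiff}.

\emph{Selection at the start of a phase.} The outgoing leader is at $c_1$. Write $x=x^{(\nu)}$, and let $\zeta$ be the sum of $x_i-x_0$ over the leaves of the hub. Then
\[
r-O(1/N)\le r(1-2\delta)-m\delta\le\zeta\le N.
\]
Since $m\le N/6$, we have $\gamma(b-m/2)\ge\sqrt N/4-O(1)$. So the right-hand side of~\eqref{eq:x1} is $O(N^{-2})$. In particular $z_0^2=\zeta^2+O(1/N)$.

Edges between followers do not change $S$. During the phase, therefore,
\[
\dot S=-\zeta e^{-s}-(x_1(s)-x_0),
\]
and $S$ decreases by $\zeta+O(1/N)$. After reflection, $S(Fx)=N-S(x)+\zeta+O(1/N)$. Together with~\eqref{eq:S} this gives $2S(x)-N=\zeta+O(1/N)$. Hence
\begin{align*}
U_0-U_{c_1}&=(x_{c_1}-x_0)\big(2S(x)-N(x_0+x_{c_1})\big)\\
&=\zeta+O(1/N).
\end{align*}
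As $|z_{c_1}|\le1$, equation~\eqref{eq:Jdiff} yields
\begin{equation}\label{eq:margin}
J_{c_1}-J_0\ge k_p^2(\zeta^2-1)-\zeta-O(1/N).
\end{equation}
By~\eqref{eq:r}, the quadratic on the right is positive at $\zeta=r$ and increasing for $\zeta\ge r/2$. Thus $J_0<J_{c_1}$ for large $N$, which completes the induction.

After $\nu_*$ phases the diameter is at least $1-2\delta>1/2$, while initially it is at most $1$. The elapsed time is $\nu_*\tau/k_p=\Omega(N^{-2}e^{H_m})$.
\end{proof}

Combining Propositions~\ref{prop:upper} and~\ref{prop:local} gives the main statement.

\begin{corollary}\label{cor:main}
For $r+3\le\Delta\le N-1$,
\[
\ln\Tloc(N,\Delta)=\Theta(\sqrt{N\Delta}).
\]
If moreover $\Delta\to\infty$ and $\Delta=o(N)$, then
\[
\tfrac12-o(1)\le\frac{\ln\Tloc(N,\Delta)}{\sqrt{N\Delta}}\le1+o(1).
\]
\end{corollary}

\begin{remark}
The run involves finitely many selections, all strict. By continuity it persists on an open set of initial states. It also persists if each graph change occurs slightly before the selection time, so the simultaneity of the two events is not essential. The margins inside a phase are small, however, and we claim no robustness to errors of fixed size in the evaluation of the cost.
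\end{remark}

Inequality~\eqref{eq:margin} shows what misleads the rule. It accepts a larger position error in exchange for a smaller velocity error, and the next change of graph creates a new velocity error. Dropping the velocity term removes the problem.

\begin{proposition}\label{prop:repair}
Replace $J_l$ by $U_l$ in~\eqref{eq:rule}, and let $k_n\ge2$. Then the local rule has halving time at most $T+k_p^{-1}N^2\ln(8N)$ on every sequence of connected graphs.
\end{proposition}

\begin{proof}
The outgoing leader is a candidate, so $U_{l_k}(t_k)\le e^{2\mu_{l_k}T}U_{l_{k-1}}(t_k)$. By Property~\ref{pr:basic}, $2\mu_{l_k}T\le h\lambda_{2,l_k}$. During the period, $U_{l_k}$ is multiplied by at most $e^{-2h\lambda_{2,l_k}}$. Hence $U_{l_k}(t_{k+1})\le e^{-h/N^2}U_{l_{k-1}}(t_k)$, and~\eqref{eq:norms} finishes the proof.
\end{proof}

\section{A Degree Threshold For The Globally Informed Selection}\label{sec:global}

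The global rule compares the leader with every agent, which keeps the leader almost as close to the centroid as possible. The next lemma shows that this is enough to decrease $V$ over a whole period, up to a controlled error.

\begin{lemma}\label{lem:var}
Consider one period with leader $l$. Let $D$ be the decrease of $U_l$ over the period, and let $V^+$ be the final value of $V$. Suppose that initially, for some $\eta\ge0$,
\begin{equation}\label{eq:eta}
\|x_l-\bar x\|^2\le\|x_i-\bar x\|^2+\eta\quad\text{for all }i.
\end{equation}
Then, with $V$ and $z_l$ taken at the start of the period,
\begin{align}
V^+&\le V-\tfrac12e^{-h}D+\eta h\Delta,\label{eq:var}\\
\|z_l\|^2&\le\Delta\Big(1+\frac1{2h}\Big)D.\label{eq:flux}
\end{align}
\end{lemma}

\begin{proof}
Write $M=M_l$, $P=e^{-hM}$ and $\xi=(x_i-x_l)_{i\ne l}$. Then $D=\xi^T(I-P^2)\xi$. The vector $a=M\one$ is the indicator of $\mathcal N_l$. Put
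\[
q=\one-P\one=\int_0^he^{-sM}a\,ds,\qquad Q=\operatorname{diag}(q).
\]
The matrices $e^{-sM}$ are symmetric, entrywise nonnegative and substochastic. Hence $\sum_iq_i\le h\Delta$. Connectedness gives $q_i>0$. Since $a\le\one$, the vector $y(s)=e^{-sM}\one$ satisfies $\dot y\ge-y$, so $q_i\le1-e^{-h}$.

The symmetric matrix $I-P-Q$ has zero row sums and nonpositive off-diagonal entries. It is therefore positive semidefinite, and $(I-P)^{-1}\preceq Q^{-1}$. Also $(I+P)^{-1}\preceq I\preceq(1-e^{-h})Q^{-1}$. The average of these two inverses is $(I-P^2)^{-1}$. Averaging the two bounds and inverting gives
\begin{equation}\label{eq:Q}
Q\preceq(1-\tfrac12e^{-h})(I-P^2).
\end{equation}

Let $c=x_l-\bar x$. Hypothesis~\eqref{eq:eta} reads $-2c^T\xi_i\le\|\xi_i\|^2+\eta$. Now $V^+$ is at most the sum of squared distances of the final states from the old centroid. Thus
\begin{align*}
V^+-V&\le-D-2\sum_iq_i\,c^T\xi_i\\
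&\le-D+\xi^TQ\xi+\eta h\Delta,
\end{align*}
and~\eqref{eq:Q} gives~\eqref{eq:var}.

Finally $z_l=-\sum_ia_i\xi_i$, so Cauchy--Schwarz gives $\|z_l\|^2\le D\,a^T(I-P^2)^{-1}a$. The inequality $(1-e^{-u})^{-1}\le1+1/u$ for $u>0$ implies $(I-P^2)^{-1}\preceq I+(2hM)^{-1}$. Since $a^Ta=a^TM^{-1}a=|\mathcal N_l|$, we obtain~\eqref{eq:flux}.
\end{proof}

Define
\[
\kappa=\frac{k_p\Delta}{\sqrt N},\qquad\kappa_-=\sqrt{\frac{e^{-h}}{1+2h}},\qquad\kappa_+=\frac{1+e^{-h}}2.
\]
Both $\kappa_-$ and $\kappa_+$ tend to $1$ as $h\to0$.

\begin{proposition}\label{prop:global}
Fix $\rho\in(0,1)$. For all large $N$, with constants that may depend on $\rho$:
\begin{enumerate}
\item if $\kappa\le(1-\rho)\kappa_-$, then $\Tglob(N,\Delta)=O(N^2\log N)$;
\item if $\kappa\ge(1+\rho)\kappa_+$, then $\ln\Tglob(N,\Delta)=\Theta(\sqrt{N\Delta})$.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with item~1. Let $l$ be the selected leader and $\lambda=\lambda_{2,l}$. For every $i$ we have $J_le^{-2\mu_lT}\le J_i$, and hence $J_l-J_i\le2\mu_lTJ_l$. By~\eqref{eq:UV} and~\eqref{eq:Jdiff}, hypothesis~\eqref{eq:eta} holds with
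\[
N\eta=k_p^2\|z_l\|^2+2\mu_lTJ_l.
\]
To bound the last term, note that $\|M_l\|\le2\Delta$ gives $J_l\le(1+4k_p^2\Delta^2)U_l=O(N)U_l$. Also $\mu_lT\le h\lambda/k_n$, and
\begin{equation}\label{eq:D}
D\ge(1-e^{-2h\lambda})U_l\ge\frac{2h\lambda}{1+2h}U_l.
\end{equation}
By~\eqref{eq:kn}, $1/k_n<4k_pk_u\lambda^2=O(\Delta^2/N^2)=O(1/N)$. These estimates give $2\mu_lTJ_l=O(D)$. Lemma~\ref{lem:var} now yields
\[
V^+\le V-\tfrac12\Big(e^{-h}-(1+2h)\kappa^2-O(N^{-1/2})\Big)D.
\]
For large $N$ the bracket is bounded below by a positive constant. By~\eqref{eq:D}, $D=\Omega(V/N^2)$. So $V$ is multiplied by at most $1-\Omega(N^{-2})$ in each period, and~\eqref{eq:norms} proves item~1.

In item~2 the upper bound is Proposition~\ref{prop:upper}. For the lower bound we construct a run in which the two ends of a path lead in turn.

\emph{The graphs.} Let $R$ be the smallest integer with $R\ge(1+\rho/2)\kappa_+\sqrt N/k_p$ and $N-R$ odd. We now write $N-R=2n+1$ and $m=\min\{\Delta-R-1,n-1\}$, so that $m=\Omega(\Delta)$. The agents $-n,\dots,n$ form a fixed path. The intended leader is $n$ in even periods and $-n$ in odd periods. The other $R$ agents are leaves of the intended leader. This leader is also joined to $m$ interior agents of its own half of the path, chosen below; an existing edge is not duplicated. Its degree is at most $\Delta$, and all other degrees are at most $3$.

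The choice uses an auxiliary trajectory $v$. It has $v_{\pm n}=\pm1$ at all times, and all its other agents move as followers. Initially $v_j=\operatorname{sign}j$ on the path, and the leaves are at $-\vartheta$, where $\vartheta=\tanh(h/2)$. Since $1-(1+\vartheta)e^{-h}=\vartheta$, every period starts with the leaves at distance $1+\vartheta=1/\kappa_+$ from the intended leader.

Put $\theta=(1-e^{-3h})/3$. Redefine $\gamma>0$ and $\omega=2\cosh\gamma-2$ by $e^{2\omega h}=1+\theta m/(2n)$, so that $\gamma=\Theta(\sqrt{m/N})$. For $0\le j\le n$ let $u_j=1-v_j\in[0,2]$ and $w_j=\sinh(\gamma j)$, and set
\[
W=\sum_{j=1}^{n-1}w_ju_j.
\]
At the start of an even period, join $n$ to the set $A$ of $m$ indices with the largest terms in $W$. In odd periods make the mirror choice on the negative half, and put $A=\emptyset$.

\emph{Estimates for $v$.} We have $w_0=u_n=0$. Summation by parts shows that the path edges contribute $\omega W+w_1u_0-w_nu_{n-1}$ to $\dot W$. Adding the edges to $A$, and using $w_n\ge w_{n-1}$ if $n-1\in A$, we obtain
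\[
\dot W\le\omega W+2w_1-\sum_{j\in A}w_ju_j.
\]
Let an even period start at time $s$. Since $\dot u_j\ge-3u_j$, the integral of the last sum over this period is at least $\theta(m/n)W(s)$. Therefore
\begin{align*}
W(s+2h)&\le e^{2\omega h}\big(W(s)+4hw_1\big)-\theta\frac mnW(s)\\
&=\Big(1-\frac{\theta m}{2n}\Big)W(s)+O(1).
\end{align*}
As $W(0)=0$, it follows that $W=O(N)$ at all times. Hence $u_j=O(N)/\sinh(\gamma j)$ for $1\le j<n$. The same argument, delayed by one period, applies to the negative half.

This has two consequences. First, $v_{\pm(n-1)}$ stays within some $\epsilon=e^{-\Omega(\sqrt{mN})}$ of $\pm1$. Second, $|v_j-\operatorname{sign}j|=O(1/N)$ for $|j|\ge N^{2/3}$. Since $R=O(\sqrt N)$, the average of $v$ is $O(N^{-1/3})$.

\emph{The actual run.} Let $x$ solve~\eqref{eq:dyn} on these graphs, with the intended leaders and $x(0)=v(0)$. The trajectory $v$ solves the same equation, except for a forcing term of size at most $\epsilon$ at the end that is not leading. The transition matrices are stochastic, so $\|x(s)-v(s)\|_\infty\le\epsilon s\le1/N$ for $s\le1/(N\epsilon)$.

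Consider a selection time in this range, with intended leader $l$. In $v$, all terms of the sum defining $z_l$ have the same sign. Thus, for $x$,
\[
k_p|z_l|\ge k_p(R/\kappa_+-2)\ge(1+\rho/2)\sqrt N-2k_p.
\]
Moreover $(x_l-\bar x)^2=1+o(1)$, and $|z_i|\le6$ for $i\ne l$. By~\eqref{eq:UV} and~\eqref{eq:Jdiff}, for every $i\ne l$,
\[
J_i-J_l\ge(\rho-o(1))N,\qquad J_l\le(4+36k_p^2)N.
\]
Property~\ref{pr:basic} gives $\mu_i\le3k_u/(N-1)$ and $\mu_l>0$. So the exponential factors cannot offset this constant relative gap, and $l$ is the unique minimizer of~\eqref{eq:rule}. By induction, $x$ is the run of the global rule up to $s=1/(N\epsilon)$. Its diameter starts at $2$ and stays at least $2-2/N$, which proves item~2.
\end{proof}

Corollary~\ref{cor:main} and Proposition~\ref{prop:global} together give the price of locality.

\begin{corollary}
For every fixed $\Delta\ge r+3$,
\[
\Tloc(N,\Delta)=e^{\Theta(\sqrt N)},\qquad\Tglob(N,\Delta)=O(N^2\log N).
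\]
\end{corollary}

\section{Numerical Examples}\label{sec:num}

We evaluate the bounds for the parameters used in~\cite{FRG}: $k_p=5$, $k_u=2.5$ and $T=0.05$\,s, so that $h=0.25$ and $r=2$. The figures below come from the formulas above, and no simulation is involved.

The construction of Section~\ref{sec:local} applies from $\Delta=5$. At this degree $m=1$, and a phase lasts about $\sqrt N/10$ seconds. The margin~\eqref{eq:margin} is at least $73-o(1)$. The local rule needs time $\Omega(N^{-2}e^{\sqrt N/2})$. On the same graphs and from the same state, any constant leader, the global rule and the modified rule of Proposition~\ref{prop:repair} all need time $O(N^2\log N)$.

For the global rule, $\kappa_-\approx0.721$ and $\kappa_+\approx0.889$. For large $N$ it is therefore polynomial when $\Delta\le0.144\sqrt N$, and its worst-case time is $\exp(\Omega(N^{3/4}))$ when $\Delta\ge0.178\sqrt N$.

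These separations are asymptotic. Ignoring constants, $N^{-2}e^{\sqrt N/2}$ overtakes $N^2$ only near $N=4500$. They are thus compatible with the favorable behavior observed in~\cite{FRG} for ten agents.

\section{Conclusions And Future Works}\label{sec:concl}

We have studied formation convergence, with exact velocity estimates, when both the leader and the graph change. Either change alone allows a halving time of $O(N^2\log N)$. Together they allow $\exp(\Theta(\sqrt{N\Delta}))$, and above a constant degree the decentralized rule of~\cite{FRG} reaches this worst case. Its decay estimate for one period therefore cannot be extended to a polynomial guarantee on time-varying graphs. Such a guarantee is recovered by dropping the velocity term from the cost, or by selecting globally when the degree is below the threshold of Section~\ref{sec:global}.

Several questions remain open. They include the constant between $1/2$ and $1$ in Corollary~\ref{cor:main}, the degrees below $r+3$, and the interval between $\kappa_-$ and $\kappa_+$ at a fixed period. It would also be useful to know whether the slowdown occurs when the graph is determined by the distances between the agents.

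\end{document}
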